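\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\ }}{\mbox{\,$\blacksquare$}\par}
\newcommand{\R}{\mathcal{R}}
\newcommand{\dP}{d_{\text{PIR}}}
\allowdisplaybreaks

\title{Symmetric Private Information Retrieval with Few Candidates for the User-Side Common Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) of one of $K\ge2$ messages from $N\ge2$ replicated, non-colluding databases, by an honest user who holds a hidden part of the databases' common randomness. Wang and Ulukus showed that a part of normalized size $\rho_U=N^{-K}$ lowers the worst-case download cost from $\frac{N}{N-1}$ to the PIR cost $\dP$. Their scheme hides this part among $M^*=1+N+\dots+N^{K-1}$ candidates. We ask what $M$ candidates can achieve. If $M<K$, the worst-case download cannot be lowered at all, however large $\rho_U$ is. For every $M$, the PIR cost requires $(M-1)\rho_U\ge\dP-1$. Hence, at $\rho_U=N^{-K}$, the exponential number $M^*$ cannot be reduced even by one. A new product construction meets this bound and gives the exact capacity region for a family of values of $M$ indexed by the integer partitions of $K$, including $M=K$. For all $K\le M\le M^*$, the bound on $\rho_U$ is tight within a factor $N$. Finally, for independent keys and queries that ignore the key values, removing one of the $M^*$ candidates raises the least $\rho_U$ at the PIR cost by exactly the factor $\frac{N}{N-1}$.
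\end{abstract}

\section{Introduction}
In private information retrieval (PIR) \cite{CGKS}, a user obtains one of $K$ messages from $N$ replicated databases and hides its choice from each of them. Symmetric PIR (SPIR) \cite{GIKM} also hides the other messages from the user. Sun and Jafar found the optimal download costs per message symbol. They are $\dP=1+\frac1N+\dots+\frac1{N^{K-1}}$ for PIR \cite{PIR} and $\frac N{N-1}$ for SPIR \cite{SPIR}.

Wang and Ulukus \cite{WU} (see also \cite{WUJ}) removed this gap by giving the user a part of the databases' common randomness, while the databases do not know which part. They characterized the achievable triples $(d,\rho_S,\rho_U)$ of download cost, server-side randomness and user-side randomness. In particular, $\rho_U=N^{-K}$ is enough for $d=\dP$.

This triple leaves out the resource that makes the gain possible, namely the databases' uncertainty about what the user holds. In the scheme of \cite{WU}, the user holds one of $M^*=1+N+\dots+N^{K-1}$ keys. Setting this up is a random $1$-out-of-$M^*$ oblivious transfer, whose size is exponential in $K$. A much smaller transfer suffices if the keys are long. Following Naor and Pinkas \cite{NP}, with a precomputed transfer \cite{Beaver}, one can pad the $K$ messages with $K$ keys, in a cyclic order named by the user, and run PIR on the result. This takes $\rho_U=1$ and $\rho_S=K$. To our knowledge, no tradeoff between these two points was known for $N\ge2$, nor whether one scheme could have the advantages of both.

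In this paper, we make the number $M$ of candidates for the user's part a parameter. We show that fewer than $K$ candidates give no saving in worst-case download. With $M\le M^*$ candidates, user-side randomness is worth at most a fraction $\frac{M-1}{M^*-1}$ of its value in \cite{WU}. We construct schemes that attain this fraction, and so obtain the whole capacity region, for an explicit set of values of $M$ ranging from $K$ to $M^*$. For independent keys and queries that ignore their values, we also show that some other values of $M$ cannot attain it.

The closest earlier lower bounds concern a single database. There, the conditions $(M-1)\rho_U\ge K-1$ and $M\ge K$ correspond to the bounds on oblivious transfer reductions of Dodis and Micali \cite{DM} and of Wolf and Wullschleger \cite{WW}. These are feasibility conditions. They do not carry over to $N\ge2$, where SPIR is feasible with no user-side key and only its cost is in question. Recent work treats other aspects of shared randomness, such as its replication among the databases \cite{MU} and single-server preprocessing \cite{HPY}.

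\section{Problem Formulation}
There are $N\ge2$ non-colluding databases and $K\ge2$ independent messages $W_1,\dots,W_K$, each uniform on $\mathbb F^L$ for a sufficiently large finite field $\mathbb F$. All alphabets are finite, and entropies are in $|\mathbb F|$-ary units. Every database stores all messages and the server-side common randomness $\R_S$.

A public list specifies $M$ \emph{candidates} $\R_1,\dots,\R_M$, which are functions of $\R_S$ with equal entropies. The user receives an index $J\in[M]$, with $P(J=j)=p_j$, together with $\R_J$. The databases do not see $J$. In \cite{WU}, the candidates are the subsets of $\R_S$ of a given size, and $J$ is uniform.

The user also has private randomness $\mathcal F$. The variables $W_{1:K}$, $\R_S$, $J$, $\mathcal F$ are mutually independent, and their law does not depend on the desired index $k$. We write
\begin{align}
V=(J,\R_J,\mathcal F)
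\end{align}
for the user's initial knowledge. The query $Q_n^{[k]}$ to database $n$ is a function of $(k,V)$. The answer $A_n^{[k]}$ is a function of $(Q_n^{[k]},W_{1:K},\R_S)$. It is a string over $\mathbb F$ whose length is determined by the query. For all $k,k',n$ we require reliability, user privacy and database privacy, respectively,
\begin{align}
&H(W_k|A_{1:N}^{[k]},V)=0 \label{rel}\\
&(Q_n^{[k]},A_n^{[k]},W_{1:K},\R_S)\sim(Q_n^{[k']},A_n^{[k']},W_{1:K},\R_S) \label{up}\\
&I(W_{\bar k};A_{1:N}^{[k]},V)=0 \label{dp}
\end{align}
Here $W_{\bar k}$ denotes the undesired messages, and the distributions in \eqref{up} are averaged over $J$.

As in \cite{WU}, $D$ is the largest total length of the $N$ answers, and
\begin{align}
d=\frac DL,\qquad \rho_S=\frac{H(\R_S)}L,\qquad \rho_U=\frac{H(\R_j)}L
\end{align}
The \emph{capacity region} $\mathcal C_M$ is the closure of the set of triples $(d,\rho_S,\rho_U)$ achieved with at most $M$ candidates. We put
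\begin{align}
m_t=1+N+\dots+N^{t-1},\qquad M^*=m_K
\end{align}
so that $\dP=\frac N{N-1}(1-N^{-K})$ and $\dP-1=(M^*-1)N^{-K}$.

\section{Main Results}
We begin with an outer bound for arbitrary candidates and an arbitrary distribution of $J$.

\begin{theorem}\label{t1}
Every scheme satisfies
\begin{align}
&d\ge\dP \label{b1}\\
&\rho_S-\rho_U\ge\dP-1 \label{b2}\\
&\frac{N-1}Nd+\eta\rho_U\ge1 \label{b3}\\
&(N-1)(\rho_S-\rho_U)+N\eta\rho_U\ge1 \label{b4}
\end{align}
where
\begin{align}
\eta=\sum_{j=1}^M\min\Big\{p_j,\frac{1-p_j}{M^*-1}\Big\}\le\min\Big\{1,\frac{M-1}{M^*-1}\Big\}
\end{align}
The same holds if $D$ denotes the expected download.
\end{theorem}

\begin{remark}
With $\eta=1$, these inequalities are the region of \cite[Theorem~1]{WU}. We have $\eta=1$ exactly when all $p_j\le1/M^*$. Thus, in any scheme with $d=\dP$ and $\rho_U=N^{-K}$, the databases' prior probability of guessing $J$ is at most $1/M^*$. The scheme of \cite{WU} meets this limit with equality.
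\end{remark}

Let $\mathcal M$ be the set of integers of either of the forms
\begin{align}
&m_{K_1}+\dots+m_{K_r}, && K_1+\dots+K_r=K,\ K_i\ge1 \label{f1}\\
&1+s\,m_{K-1}, && s\in[N] \label{f2}
\end{align}
Its smallest element is $K$ and its largest is $M^*$. For $N=2$ and $K=5$, it is $\{5,6,7,9,10,16,31\}$. For $K=2$, it contains every integer from $2$ to $M^*$.

\begin{theorem}\label{t2}
For $M\in\mathcal M$, the capacity region $\mathcal C_M$ is the set of nonnegative triples satisfying \eqref{b1}--\eqref{b4} with $\eta=\frac{M-1}{M^*-1}$.
\end{theorem}

\begin{theorem}\label{t3}
If $M<K$, every scheme has worst-case download cost $d\ge\frac N{N-1}$, regardless of $\rho_S$ and $\rho_U$.
\end{theorem}

\begin{remark}
The optimal download therefore jumps from the classical SPIR cost to the PIR cost at $M=K$. At that point the least user-side randomness is $\frac{\dP-1}{K-1}$. This is smaller than that of the padding construction by a factor of more than $(N-1)(K-1)$.
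\end{remark}

\begin{corollary}\label{c1}
Let $\rho_U^*(M)$ be the infimum of $\rho_U$ over the triples in $\mathcal C_M$ with $d=\dP$. For $K\le M\le M^*$,
\begin{align}
\frac{\dP-1}{M-1}\le\rho_U^*(M)\le N\,\frac{\dP-1}{M-1} \label{hyp}
\end{align}
The lower bound is exact for $M\in\mathcal M$. It is tight up to a factor $1+o(1)$ if $N$ is fixed, $K\to\infty$ and $\log M=o(K)$.
\end{corollary}

We say that a scheme \emph{uses independent keys} if $\R_S=(S_0,S_1,\dots,S_M)$ has mutually independent components, $\R_j=S_j$ for $j\in[M]$, and the queries depend only on $(k,J,\mathcal F)$. The scheme of \cite{WU} and the three constructions in Section~\ref{ach} are of this kind.

\begin{theorem}\label{t4}
Let $N^{K-1}\le M<M^*$. Among schemes that use independent keys, have at most $M$ candidates and have $d=\dP$, the minimum of $\rho_U$ is $\frac N{N-1}N^{-K}$.
\end{theorem}

\begin{remark}
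Within this class, the lower bound in \eqref{hyp} is not attained for $N^{K-1}<M<M^*$. For two databases, removing one of the $2^K-1$ keys doubles the required key length. Removing more keys, down to $2^{K-1}$, costs nothing further.
\end{remark}

The threshold in Theorem~\ref{t3} is specific to worst-case download, as the last result shows.

\begin{theorem}\label{t5}
For $2\le M\le N^{K-1}$, expected download cost $\dP$ is achievable with $\rho_U=\frac1{(N-1)(M-1)}$. This is $(1-N^{1-K})^{-1}$ times the lower bound $\frac{\dP-1}{M-1}$ implied by Theorem~\ref{t1}.
\end{theorem}

\begin{remark}
For $M\ge M^*$, the region $\mathcal C_M$ is that of \cite{WU}. We do not determine the full region for $M<M^*$ outside $\mathcal M$.
\end{remark}

\section{Motivating Example}
\begin{example}
Let $N=2$, $K=3$, $L=8$ and $\mathbb F=\mathbb F_{11}$, and call the messages $a,b,c$. The scheme of \cite{WU} uses seven keys of one symbol each. We use four keys of two symbols each, corresponding to the partition $3=2+1$. View key $S_j$ as a random polynomial of degree at most one. In row $x$ of Table~\ref{tab}, an entry such as $ac\,|\,14$ requests $a_x+c_x+S_1(x)+S_4(x)$.

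\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & & \multicolumn{3}{c|}{DB2}\\ \cline{3-5}
$x$ & DB1 & want $a$, $J=1$ & want $b$, $J=2$ & want $c$, $J=4$\\ \hline
1 & -- & $a\,|\,1$ & $b\,|\,2$ & $c\,|\,4$\\
2 & $a\,|\,1$ & -- & $ab\,|\,1$ & $ac\,|\,14$\\
3 & $b\,|\,2$ & $ab\,|\,2$ & -- & $bc\,|\,24$\\
4 & $ab\,|\,3$ & $b\,|\,3$ & $a\,|\,3$ & $abc\,|\,34$\\
5 & $c\,|\,4$ & $ac\,|\,14$ & $bc\,|\,24$ & --\\
6 & $ac\,|\,14$ & $c\,|\,4$ & $abc\,|\,14$ & $a\,|\,1$\\
7 & $bc\,|\,24$ & $abc\,|\,24$ & $c\,|\,4$ & $b\,|\,2$\\
8 & $abc\,|\,34$ & $bc\,|\,34$ & $ac\,|\,34$ & $ab\,|\,3$\\ \hline
\end{tabular}
\caption{Queries for $N=2$, $K=3$, $M=4$, before relabeling.}
\label{tab}
\end{table}

The user permutes the eight positions at random. It also renames the keys at random, subject to the key marked $J$ becoming the one it holds. The four query columns differ only by such relabelings and $J$ is uniform, so user privacy holds. The difference of the two answers in a row reveals a desired symbol, after $S_J$ is removed where it remains.

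When $a$ is desired, the undesired symbols are masked by $S_2(3)$, $S_3(4)$, $S_4(5)$, $S_4(6)$, $S_2(7)+S_4(7)$ and $S_3(8)+S_4(8)$. These six values determine $S_2,S_3,S_4$, so they are independent and uniform. The same argument applies to $b$ and $c$, and after any relabeling. The scheme achieves $(d,\rho_S,\rho_U)=(\frac74,1,\frac14)$, a corner of $\mathcal C_4$.

For these $N$ and $K$, our theorems cover every $M$ when the keys are independent. The PIR cost is unattainable for $M\le2$. For $M=3,4,5,6,7$, the least $\rho_U$ is $\frac38,\frac14,\frac14,\frac14,\frac18$.
\end{example}

\section{Converse Proof}
\subsection{Proof of Theorem~\ref{t1}}
We run the recursion of \cite{PIR} conditioned on a function $X$ of $\R_S$, whereas \cite{WU} conditions it on all of $\R_S$. Define
\begin{align}
\alpha&=I(\R_S;V|X),\qquad \beta=H(X|V)\\
h_i&=\frac1N\sum_{n=1}^NH(A_n^{[k]}|Q_n^{[k]},W_{1:i},X),\quad 0\le i\le K\\
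Z&=H(A_{1:N}^{[1]}|W_1,V)
\end{align}
By \eqref{up}, $h_i$ does not depend on $k$.

\begin{lemma}[Cost of interference]\label{l1}
We have $D\ge L+Z$ and $(\rho_S-\rho_U)L\ge Z$.
\end{lemma}
\begin{Proof}
The expected download is at least $H(A_{1:N}^{[1]}|V)$, which equals $L+Z$ by \eqref{rel}. By \eqref{rel} and \eqref{dp},
\begin{align*}
Z=H(A^{[1]}_{1:N}|W_{1:K},V)\le H(\R_S|V)=(\rho_S-\rho_U)L
\end{align*}
which is the second claim.
\end{Proof}

\begin{lemma}[Recursion]\label{l2}
We have $Z\ge h_1-\alpha$, and $Nh_{k-1}\ge L-\alpha+h_k$ for all $k\in[K]$.
\end{lemma}
\begin{Proof}
Let $W_k$ be desired, and omit the superscripts. Then
\begin{align*}
I(A_n;V|Q_n,W_{1:k},X)&\le I(W_{1:K},\R_S;V|Q_n,W_{1:k},X)\\
&\le I(W_{1:K},\R_S;V|X)=\alpha
\end{align*}
The second step is the chain rule, since $Q_n$ is a function of $V$. Therefore $H(A_n|W_{1:k},X,V)\ge H(A_n|Q_n,W_{1:k},X)-\alpha$. Averaging over $n$ gives
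\begin{align}
H(A_{1:N}|W_{1:k},X,V)\ge h_k-\alpha \label{e1}
\end{align}
The case $k=1$ proves the first claim. For the second, \eqref{rel} gives
\begin{align*}
Nh_{k-1}&\ge H(A_{1:N}|W_{1:k-1},X,V)\\
&=L+H(A_{1:N}|W_{1:k},X,V)
\end{align*}
and we apply \eqref{e1}.
\end{Proof}

\begin{lemma}[Leakage given $X$]\label{l3}
We have $h_1-h_K\le\beta$.
\end{lemma}
\begin{Proof}
Let $W_1$ be desired. Then $h_1-h_K$ is the average over $n$ of $I(W_{2:K};A_n|Q_n,W_1,X)$. Both $Q_n$ and $W_1$ are functions of $(A_{1:N},V)$, so each term is at most
\begin{align*}
I(W_{2:K};A_{1:N},V,X)\stackrel{\eqref{dp}}{=}I(W_{2:K};X|A_{1:N},V)
\end{align*}
which is at most $\beta$.
\end{Proof}

Put $y_i=\frac{L-\alpha}{N-1}-h_i$. Lemma~\ref{l2} says that $y_k\ge Ny_{k-1}$. Hence
\begin{align}
y_K\ge N^{K-1}y_1,\qquad Z\ge\frac{L-N\alpha}{N-1}-y_1 \label{e2}
\end{align}
First take $X=\R_S$. Then $\alpha=h_K=0$, and \eqref{e2} gives $Z\ge(\dP-1)L$. With Lemma~\ref{l1}, this proves the known bounds \eqref{b1} and \eqref{b2}.

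For general $X$, Lemma~\ref{l3} gives $\beta\ge y_K-y_1\ge(N^{K-1}-1)y_1$. Since $N^{K-1}-1=\frac{N-1}N(M^*-1)$, we obtain
\begin{align}
(N-1)Z\ge L-N\Big(\alpha+\frac\beta{M^*-1}\Big) \label{e3}
\end{align}
Now let $T=\{j:p_j>1/M^*\}$ and $X=(\R_j)_{j\in T}$. Since $(J,\mathcal F)$ is independent of $\R_S$,
\begin{align*}
\alpha&=\sum_jp_jH(\R_j|X)\le\rho_UL\sum_{j\notin T}p_j\\
\beta&=\sum_jp_jH(X|\R_j)\le\rho_UL\sum_{j\in T}(1-p_j)
\end{align*}
Thus \eqref{e3} yields $(N-1)Z\ge(1-N\eta\rho_U)L$. Lemma~\ref{l1} now gives \eqref{b3} and \eqref{b4}.

\subsection{Proof of Theorem~\ref{t3}}
Suppose that $D<\frac N{N-1}L$, that is, $D/N>D-L$. In a realization with download $D$, some database $n$ receives a query $q$ whose answer is longer than $D-L$. Whenever it receives $q$, the other databases together send fewer than $L$ symbols.

Fix a value $\sigma$ of $\R_S$ that occurs together with $q$, and let $\sigma_j$ be the corresponding value of $\R_j$. By \eqref{up}, for every $k$ there is a value $v_k=(j_k,\sigma_{j_k},f_k)$ of $V$, of positive probability, for which $Q_n^{[k]}=q$. If $M<K$, there are $k\ne k'$ with $j_k=j_{k'}=j$.

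Conditioning on $V=v_k$ or on $V=v_{k'}$ gives $(W_{1:K},\R_S)$ the same law, namely its law given $\R_j=\sigma_j$. By \eqref{dp} for $k'$, the answer to $q$ is independent of $W_k$ under this law. By \eqref{rel} for $k$, the other answers must then have entropy at least $L$ given $V=v_k$. They have fewer than $L$ symbols, a contradiction.

\subsection{Converse for Theorem~\ref{t4}}
Consider a scheme that uses independent keys and has $d=\dP$. Put $u=\rho_UL$ and assume that
\begin{align}
(N-1)u<N^{1-K}L \label{small}
\end{align}
We show that $M\ge M^*$. As in \cite{TSC}, we start from the equality conditions of the PIR converse. We then show that keys this short must be attached to sets of messages in the same pattern as in \cite{WU}. No linearity is assumed.

A \emph{run for $k$} is a value $(j,q_1,\dots,q_N)$ of $(J,Q^{[k]}_{1:N})$ of positive probability. Conditioning on a run does not change the law of $(W_{1:K},\R_S)$. We regard the database index as part of a query. By \eqref{up}, a query that occurs in some run occurs in a run for every $k$.

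Let $A_q$ be the answer to $q$, and let $\ell_q$ be its length. For $B\subseteq[K]$ and $T\subseteq\Omega=\{0,\dots,M\}$, define
\begin{align}
x_q=\ell_q-(D-L),\qquad\phi_q(B,T)=I(A_q;W_B,S_T)
\end{align}
We write $B+k$ for $B\cup\{k\}$ and $B-k$ for $B\setminus\{k\}$. The function $\phi_q(B,T)=H(W_B,S_T)-H(W_B,S_T|A_q)$ is supermodular in $T$, because the keys are independent. We use the following fact repeatedly.

\smallskip\noindent
(S) If $f$ is supermodular, $f(\emptyset)=0$, and $f\ge\mu$ for an additive set function $\mu$ with equality on the whole ground set, then $f=\mu$.
\smallskip

Indeed, $f(T)+f(T^c)\le f(T\cup T^c)=\mu(T)+\mu(T^c)$.

\begin{lemma}[Equality conditions]\label{l4}
In a run $(j,q_1,\dots,q_N)$ for $k$, for all $n$, $B\not\ni k$ and $T\ni j$,
\begin{align}
\phi_{q_n}(B+k,T)\ge x_{q_n}+\sum_{n'=1}^N\phi_{q_{n'}}(B,T) \label{G}
\end{align}
with equality for $T=\Omega$. For $q=q_n$, we have $\phi_q(\emptyset,\Omega)=\phi_q([K],\emptyset)=0$ and
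\begin{align}
\phi_q(B,\{j\})=0,\qquad\phi_q(B+k,\{j\})=x_q \label{sec}
\end{align}
Moreover, $x_{q_n}>0$, and $x_{q_n}+x_{q_{n'}}>u$ for $n'\ne n$.
\end{lemma}
\begin{Proof}
Reliability gives
\begin{align}
\sum_{n'}H(A_{q_{n'}}|W_B,S_T)\ge L+H(A_{q_n}|W_{B+k},S_T) \label{e4}
\end{align}
For $T=\Omega$ and $B=[k-1]$, the average of \eqref{e4} over runs and $n$ is $Nh_{k-1}\ge L+h_k$, with $X=\R_S$. These $K$ inequalities imply $Nh_0\ge\dP L=D$. On the other hand, $Nh_0$ is the average of $\sum_nH(A_{q_n}|\R_S)\le\sum_n\ell_{q_n}\le D$.

Hence none of these inequalities has slack. The order of the messages is arbitrary, so \eqref{e4} is an equality whenever $T=\Omega$. In every run we also have $\sum_n\ell_{q_n}=D$ and $H(A_q|\R_S)=\ell_q$, so $\phi_q(\emptyset,\Omega)=0$. Substituting $H(A_q|W_B,S_T)=\ell_q-\phi_q(B,T)$ into \eqref{e4} gives \eqref{G}.

The case $B=\emptyset$ and monotonicity in $T$ give $\phi_q(\{k\},\{j\})=x_q$. By \eqref{rel} and \eqref{dp}, $W_{\bar k}$ is independent of $(A_q,W_k,S_j)$, which proves \eqref{sec}. A run for another message that contains $q$ shows that $I(A_q;W_k)=0$. It follows that $\phi_q([K],\emptyset)=0$ and $x_q\le H(S_j)=u$. Finally,
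\begin{align*}
\sum_nx_{q_n}=NL-(N-1)D=N^{1-K}L\stackrel{\eqref{small}}{>}(N-1)u
\end{align*}
Each term is at most $u$, so the last two claims follow.
\end{Proof}

\begin{lemma}[Decomposition]\label{l5}
There are nonnegative measures $\mu_q^C$ on $\Omega$, supported on $[M]$, for $\emptyset\ne C\subseteq[K]$, such that
\begin{align}
\phi_q(B,T)&=\sum_{\emptyset\ne C\subseteq B}\mu_q^C(T) \label{dec}\\
\mu_{q_n}^{C+k}&=\sum_{n'\ne n}\mu^C_{q_{n'}}\quad\text{in every run for }k\notin C \label{rec}
\end{align}
\end{lemma}
\begin{Proof}
We use induction on the size of the message sets. By Lemma~\ref{l4} and (S), $\phi_q(\{k\},\cdot)$ is a point mass of weight $x_q>0$ at the index $j$ of any run for $k$ containing $q$. This defines $\mu_q^{\{k\}}$, and shows that $j=j(q,k)$ is determined by $q$ and $k$.

Say that key $i$ \emph{marks} $C$ in $q$ if $\mu_q^C(\{i\})>0$. Two observations hold for all sizes at which the lemma has been established.

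(a) \emph{A key that marks a singleton in $q$ marks no other set in $q$.} Such a key is $j(q,k)$ for some $k$, so this follows from \eqref{sec} and \eqref{dec}.

(b) \emph{Suppose that $i$ marks distinct sets $C,C'$ in $q$, both of size at least two, and that $k\in C$. Then in some query, $i$ marks $C-k$ and a different set.} Take a run for $k$ with $q_n=q$. By \eqref{rec}, $i$ marks $C-k$ in some $q_{n_1}$ with $n_1\ne n$. It also marks $C'-k$ in some $q_{n_2}$, where we take $n_2=n$ if $k\notin C'$. If $n_1\ne n_2$, then $i$ marks $C'+k$ in $q_{n_1}$ by \eqref{rec}. If $n_1=n_2$, then $k\in C'$, so $C'-k\ne C-k$. This argument uses only subsets of $C$ and of $C'+k$.

Now let $|B|\ge2$, and assume the lemma for smaller sets. Put
\begin{align*}
\Delta(T)=\phi_q(B,T)-\sum_{\emptyset\ne C\subsetneq B}\mu_q^C(T)
\end{align*}
This function is supermodular, and $\Delta(\emptyset)=0$. Take any $k\in B$ and any run for $k$ with $q_n=q$. Let $j=j(q,k)$ and $\nu=\sum_{n'\ne n}\mu_{q_{n'}}^{B-k}$. It suffices to prove that $\Delta=\nu$, since we can then set $\mu_q^B=\Delta$.

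By \eqref{sec}, we have $\nu(\{j\})=0$, and (S) applies to $T\mapsto\phi_q(B,T+j)-x_q$ on $\Omega-j$, with the additive lower bound \eqref{G} for $B-k$. So that bound is an equality. Subtracting the terms with $C\subsetneq B$ by means of \eqref{rec}, we get
\begin{align}
\Delta(T)=\nu(T)\quad\text{for all }T\ni j \label{e5}
\end{align}

Pick $k'\in B-k$ and let $j'=j(q,k')$, which differs from $j$ by (a). We claim that $\nu(\{j'\})=0$. Otherwise $j'$ marks $B-k$ in some $q_{n'}$ with $n'\ne n$. If $|B|=2$, this gives
\begin{align*}
H(S_{j'})&\ge\phi_q(B,\{j,j'\})-\phi_q(B,\{j\})\\
&\ge x_{q_n}+x_{q_{n'}}>u
\end{align*}
which is impossible. If $|B|\ge3$, then $j'$ also marks $\{k,k'\}$ in $q_{n'}$, by \eqref{rec}. Apply (b) to $C=\{k,k'\}$ and $C'=B-k$, removing their common element $k'$. Only sets smaller than $B$ are involved. We obtain a query in which $j'$ marks $\{k\}$ and another set, contradicting (a). This proves the claim.

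A run for $k'$ gives, in the same way as \eqref{e5}, a measure $\nu'$ with $\Delta=\nu'$ on sets containing $j'$. The measures $\nu$ and $\nu'$ agree on all sets containing $\{j,j'\}$ and vanish on $\{j,j'\}$, so they are equal. For $T$ avoiding $j$ and $j'$, supermodularity gives
\begin{align*}
\Delta(T)&\ge\Delta(T+j)+\Delta(T+j')-\Delta(T+j+j')\\
&=\nu(T)
\end{align*}
Thus $\Delta\ge\nu$ everywhere, and (S) gives $\Delta=\nu$.
\end{Proof}

No key marks two sets in one query, since repeated use of (b) on the smaller set would contradict (a). In a run for $k\notin C$, no key marks $C$ at two databases, since by \eqref{rec} it would mark both $C$ and $C+k$ at each of them. Induction using \eqref{rec} now shows that exactly $(N-1)^{|C|-1}$ keys mark $C$ in each query. Therefore
\begin{align}
M\ge\sum_{\emptyset\ne C\subseteq[K]}(N-1)^{|C|-1}=M^*
\end{align}

\section{Achievability Proof}\label{ach}
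In the three constructions below, $\R_S$ consists of independent uniform keys $S_1,\dots,S_M$, and $J$ is uniform. The queries are independent of $(W_{1:K},\R_S)$, so \eqref{up} holds if the law of each query does not depend on $k$. For each $M\in\mathcal M$, we first achieve
\begin{align}
d=\dP,\qquad\rho_U=\frac{\dP-1}{M-1},\qquad\rho_S=M\rho_U \label{corner}
\end{align}

\subsection{Product Construction for \eqref{f1}}
Fix a public partition of $[K]$ into groups $G_1,\dots,G_r$ of sizes $K_1,\dots,K_r$. Each group follows the pattern of sums and keys of \cite{PIR,WU}. We combine the groups so that their numbers of rows multiply, while their numbers of keys only add.

A \emph{layout} of a group $G$ of size $t$ has $N^t$ rows and $m_t$ labels. One row is blank. Every other row carries one label, and each label is on $N-1$ rows. Each label has a \emph{type}, which is a nonempty subset of $G$. Each such subset $B$ is the type of exactly $(N-1)^{|B|-1}$ labels. Any two layouts of $G$ differ only by renaming rows and labels.

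Each message has $N^K$ \emph{segments}, indexed by $\omega\in\prod_i[N^{K_i}]$. Segment $\omega$ of $W_l$ consists of blocks $W_l(\omega,c)\in\mathbb F^{M-1}$ for $c\in[N-1]$. Each key has $N^K-N$ symbols. We use public $(M-1)\times(N^K-N)$ matrices $E_{\omega,j}$, chosen below. For notation, let the desired index $k$ lie in $G_1$.

\begin{enumerate}
\item \emph{Layout generation:} For $i\ge2$, all databases get the same layout of $G_i$. For $G_1$, take a label $*$ of type $\{k\}$ and $N$ special rows. At database $n$, the $n$th special row is blank and the others carry $*$. For each nonempty $B\subseteq G_1-k$ and each $n$, take $(N-1)^{|B|-1}$ further labels. Each is on the same $N-1$ rows at all databases. It has type $B$ at database $n$ and type $B+k$ elsewhere. Every database then has $(N-1)^{|B|}$ labels of type $B+k$, so it has a layout.

\item \emph{Relabeling:} Number the rows of each group uniformly at random. Identify the $M$ labels with the key indices by a uniformly random bijection that sends $*$ to $J$. These choices are common to all databases. Let $\Gamma_n(\omega)$ be the set of keys on the rows $\omega_1,\dots,\omega_r$ at database $n$, and let $B_n(\omega)$ be the union of their types.

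\item \emph{Block selection:} For each $\omega$, exactly one database has $k\notin B_n(\omega)$. Give the others distinct indices $c_k(\omega)\in[N-1]$ in uniformly random order. For $l\ne k$, choose a uniform $c_l(\omega)\in[N-1]$, common to all databases. All these choices are independent. Database $n$ is sent its layouts and its indices $c_l(\omega)$ for $l\in B_n(\omega)$.

\item \emph{Answer generation:} For every $\omega$ except the one whose rows are all blank, database $n$ returns
\begin{align}
\sum_{l\in B_n(\omega)}W_l(\omega,c_l(\omega))+\sum_{j\in\Gamma_n(\omega)}E_{\omega,j}S_j \label{ans}
\end{align}
\end{enumerate}

Here $L=(M-1)(N-1)N^K$ and $D=(M-1)N(N^K-1)$, which gives \eqref{corner}. Since $J$ is uniform, the bijection in Step~2 is uniform. Each database therefore sees a uniformly random tuple of layouts whose key sets partition $[M]$, with independent uniform block indices. This proves user privacy.

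Let $Y_\omega$ be the value of \eqref{ans} at the database with $k\notin B_n(\omega)$, and let $\Gamma(\omega)$ be its key set. Then $J\notin\Gamma(\omega)$. The other databases return $Y_\omega+W_k(\omega,c)$, once for each $c\in[N-1]$, with $E_{\omega,J}S_J$ added if $\omega_1$ is special. This proves reliability. It also shows that the answers are determined by $V$, $W_k$ and the $Y_\omega$.

For $N$ segments, $\Gamma(\omega)=\emptyset$ and $Y_\omega=0$. The other $N^K-N$ segments have masks $\sum_{j\in\Gamma(\omega)}E_{\omega,j}S_j$. These masks contain exactly as many symbols as the $M-1$ unknown keys. For database privacy, it suffices that the square matrix taking those keys to the masks is invertible in every realization. The corresponding $Y_\omega$ are then uniform given $(W_{1:K},V)$.

\begin{lemma}[Hall's condition]\label{l6}
For $T\subseteq[M]-J$, the number $F$ of segments with $\emptyset\ne\Gamma(\omega)\subseteq T$ satisfies
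\begin{align}
(M-1)F\le(N^K-N)|T| \label{hall}
\end{align}
\end{lemma}
\begin{Proof}
If $T$ contains $z_i$ keys of group $i$, then
\begin{align*}
F=\big(N+(N-1)z_1\big)\prod_{i\ge2}\big(1+(N-1)z_i\big)-N
\end{align*}
Both sides of \eqref{hall} are affine in each $z_i$. It is therefore enough to check $z_1\in\{0,m_{K_1}-1\}$ and $z_i\in\{0,m_{K_i}\}$ for $i\ge2$. The case $T=\emptyset$ is trivial.

At any other such point, $F=N^\kappa-N$ for an integer $\kappa$, and $|T|\ge\kappa-1$ because $m_t\ge t$. Hence
\begin{align*}
F=(N-1)(N+\dots+N^{\kappa-1})\le(N-1)N^{\kappa-1}|T|
\end{align*}
Raising some $z_i$ from zero to its maximum increases $F$ by at least $(N-1)N^{\kappa-1}$ per added key, so it does not decrease $F/|T|$. This ratio is thus largest at $T=[M]-J$, where \eqref{hall} is an equality.
\end{Proof}

Regard the entries of the $E_{\omega,j}$ as distinct variables. Take any set of rows of the square matrix, and let $T$ be the set of keys they involve. There are at most $(M-1)F$ such rows, and their nonzero entries meet $(N^K-N)|T|$ columns. By Lemma~\ref{l6} and Hall's marriage theorem, the nonzero entries contain a perfect matching, so the determinant is a nonzero polynomial. The product of these determinants over the finitely many realizations, for all $k$, is also nonzero. Over a sufficiently large field, we fix the $E_{\omega,j}$ at a point where it does not vanish.

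\subsection{One-Symbol Keys for \eqref{f2}}
We apply the key assignment of \cite{WU} to the asymmetric PIR schemes of \cite{SJL,BU}. Let $e_n(1)=1$ for $n\le s$ and $e_n(1)=0$ otherwise, and let $e_n(t+1)=\sum_{n'\ne n}e_{n'}(t)$. Then $\sum_ne_n(t)=s(N-1)^{t-1}$. Below, fresh message positions and fresh keys are drawn uniformly without replacement.

Databases $1,\dots,s$ each return a fresh symbol of $W_k$ plus $S_J$. For each nonempty $B\not\ni k$ and each $n$, the following is repeated $e_n(|B|)$ times. Database $n$ returns the sum of a fresh key other than $S_J$ and one fresh symbol of each message in $B$. Every other database returns this sum plus its own fresh symbol of $W_k$. Each query lists its sums in random order.

This uses $M=1+s\,m_{K-1}$ keys, retrieves $L=sN^{K-1}$ symbols and downloads $s\,m_K$ symbols, which gives \eqref{corner}. There are enough undesired symbols, since $M-1\le L$. Each undesired sum has its own unknown key, so database privacy holds. For every $k$, database $n$ sees $e_n(|B|)$ sums of each type $B$, with uniformly random distinct positions and keys. Hence user privacy holds.

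The choice $s=N-1$ gives $M=N^{K-1}$ and $\rho_U=\frac N{N-1}N^{-K}$, which completes the proof of Theorem~\ref{t4}.

\subsection{Proofs of Theorem~\ref{t2} and Corollary~\ref{c1}}
Inequalities \eqref{b1}--\eqref{b4} are equivalent to
\begin{align*}
\min\{d,1+\rho_S-\rho_U\}\ge\max\Big\{\dP,\frac{N(1-\eta\rho_U)}{N-1}\Big\}
\end{align*}
For $\eta=\frac{M-1}{M^*-1}$, all four quantities coincide at \eqref{corner}. The scheme of \cite{SPIR} achieves $(\frac N{N-1},\frac1{N-1},0)$ and adds no candidates. Splitting the messages between the two schemes gives the boundary for smaller $\rho_U$. For larger $\rho_U$, append the same unused randomness to $\R_S$ and to every candidate. Unused server-side randomness and dummy downloads give the rest of the region. With Theorem~\ref{t1}, this proves Theorem~\ref{t2}.

The lower bound in \eqref{hyp} is \eqref{b3} at $d=\dP$. The numbers $M_t=m_t+K-t$, $t\in[K]$, lie in $\mathcal M$ and increase from $K$ to $M^*$. They satisfy $M_{t+1}-1\le N(M_t-1)$. Using the largest $M_t\le M$ gives the upper bound.

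For the asymptotic claim, fix $\epsilon\in(0,1)$ and take the largest $t$ with $m_t-t\le\epsilon M$. For large $K$, we have $m_t-t\ge\frac{\epsilon M}{N+1}$, and $t=o(K)$. So there is room for $\lfloor\frac{M-K}{m_t-t}\rfloor\le\frac{N+1}\epsilon$ parts of size $t$ in \eqref{f1}, with all other parts of size one. This gives an element of $\mathcal M$ between $(1-\epsilon)M$ and $M$.

\subsection{Proof of Theorem~\ref{t5}}
We use the PIR code of \cite{TSC}, sampled without replacement, with one-symbol keys. Split each message into $M-1$ segments with symbols $W_l(i,c)$, $c\in[N-1]$, and put $W_l(i,0)=0$. The set $\mathbb Z_N^K$ has $N^{K-1}$ lines in direction $k$. Assign distinct uniformly random lines to the segments.

Next choose a uniformly random injection $\pi$ from segments to keys, subject to the following rule. If a chosen line contains the origin, its segment gets key $J$. Otherwise key $J$ is unused. For segment $i$, database $n$ receives $\pi(i)$ and the point $v$ of the line whose coordinates sum to $n$ modulo $N$. It returns $\sum_lW_l(i,v_l)+S_{\pi(i)}$, or nothing if $v=0$.

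Averaged over $J$, the injection is uniform and independent of the lines. Database $n$ sees uniformly random distinct points with coordinate sum $n$, so user privacy holds. In each segment, the user decodes by subtracting the answer with $v_k=0$, or $S_J$ if that answer was omitted. Every segment that involves undesired symbols has its own unknown key, so database privacy holds. Finally, $L=(M-1)(N-1)$, $\rho_U=1/L$, and the expected download is $(M-1)(N-N^{1-K})=\dP L$.

\begin{thebibliography}{99}
\bibitem{CGKS} B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan. Private information retrieval. \emph{J. ACM}, 1998.
\bibitem{GIKM} Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin. Protecting data privacy in private information retrieval schemes. In \emph{STOC}, 1998.
\bibitem{PIR} H. Sun and S. A. Jafar. The capacity of private information retrieval. \emph{IEEE Trans. Inf. Theory}, 2017.
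\bibitem{SPIR} H. Sun and S. A. Jafar. The capacity of symmetric private information retrieval. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{WU} Z. Wang and S. Ulukus. Symmetric private information retrieval with user-side common randomness. arXiv:2105.05807, 2021.
\bibitem{WUJ} Z. Wang and S. Ulukus. Symmetric private information retrieval at the private information retrieval rate. \emph{IEEE J. Sel. Areas Inf. Theory}, 2022.
\bibitem{NP} M. Naor and B. Pinkas. Oblivious transfer and polynomial evaluation. In \emph{STOC}, 1999.
\bibitem{Beaver} D. Beaver. Precomputing oblivious transfer. In \emph{CRYPTO}, 1995.
\bibitem{DM} Y. Dodis and S. Micali. Lower bounds for oblivious transfer reductions. In \emph{EUROCRYPT}, 1999.
\bibitem{WW} S. Wolf and J. Wullschleger. New monotones and lower bounds in unconditional two-party computation. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{MU} S. Meel and S. Ulukus. The role of common randomness replication in symmetric PIR on graph-based replicated systems. arXiv:2602.16700, 2026.
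\bibitem{HPY} A. Hoover, G. Persiano, and K. Yeo. Lower bounds for PIR with preprocessing from blackbox cryptography. arXiv:2607.06451, 2026.
\bibitem{TSC} C. Tian, H. Sun, and J. Chen. Capacity-achieving private information retrieval codes with optimal message size and upload cost. \emph{IEEE Trans. Inf. Theory}, 2019.
\bibitem{SJL} H. Sun and S. A. Jafar. Optimal download cost of private information retrieval for arbitrary message length. \emph{IEEE Trans. Inf. Forensics Security}, 2017.
\bibitem{BU} K. Banawan and S. Ulukus. Asymmetry hurts: Private information retrieval under asymmetric traffic constraints. arXiv:1801.03079, 2018.
\end{thebibliography}
\end{document}
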